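# A Sharp Threshold for Generically Removing Finite-State Hidden Confounding Using Environments of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden confounding can be detected in observational data from many environments whose causal mechanisms vary independently. We determine when it can also be removed. We consider a treatment with $d$ values, an outcome with $c$ values, an observed covariate with finitely many values (at least two), and a hidden confounder with at most $m$ states. The joint distribution of the two confounders, the treatment mechanism and the outcome mechanism are drawn independently in each environment from unknown laws. No mechanism or effect is assumed invariant, and no observed variable satisfies an exclusion restriction.

If $m<dc$, then for generic laws a bounded number of observations per environment identifies the causal direction and the average causal effect. The effect can then be estimated at rate $K^{-1/2}$ from $K$ environments. If $m\ge dc$, the identified set is the entire no-assumption bound, whatever the size of the environments. Here "generic" means that one nonzero polynomial in finitely many moments of the mechanisms does not vanish. Our bound on the environment size is explicit but large.

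## 1 Introduction

An unmeasured common cause of treatment and outcome biases the conclusions of an observational study, and more data from the same population do not help. Karlsson and Krijthe (2023) showed that data from many environments can at least expose the problem. If causal mechanisms vary independently between environments and there is no hidden confounder, then two individuals $i\neq j$ from one environment satisfy

$$T_j\perp Y_i\mid T_i,X_i,X_j. \tag{1}$$

Under faithfulness, a hidden confounder destroys this independence. An investigator who rejects (1) learns that the usual estimate is unreliable, but still does not know the effect. The authors left the estimation of confounding strength as an open question.

Consider a study of a treatment in many hospitals. Disease severity is unrecorded, and age is recorded. The hospitals differ in their patients, in their prescribing habits, and in how well the treatment works. The hospital is therefore not an instrument. Nor is age a valid proxy for severity: it affects treatment and outcome directly, and its relation to severity changes between hospitals.

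We show that the effect can nevertheless be identified. The ages of a patient's *peers* carry information about the hospital's case mix, and none about its treatment or outcome mechanism. Weighting hospitals by a function of those ages therefore changes the case mix alone. With weights of both signs, one can create a synthetic population in which everyone has the same hidden severity. Such a population is unconfounded, so it passes the test (1).

The difficulty is to show that no other weighting passes. We prove a statement of this kind, for a version of (1) with several peers, when the confounder has fewer states than the treatment–outcome pair.

**Contributions.** We work with finite variables, independent mechanisms and a bound $m$ on the number of hidden states.

- For $m<dc$ and generic mechanism laws, environments of a fixed size identify the effect and the causal direction (Theorem 1). Competing models need not be generic or faithful.
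- For $m\ge dc$, the environments add nothing to the bounds of Manski (1990). At any fixed environment size, restricting attention to generic, non-degenerate models does not help (Theorem 2).
- Below the threshold, generic identification of the effect extends to several submodels and to outcomes on general spaces (Section 4.1).
- We give confidence sets that are valid for all models and that shrink at rate $K^{-1/2}$ for generic ones below the threshold (Section 4.2).

## 2 Problem setting

Write $[n]=\{1,\dots,n\}$. Each individual has an observed covariate $X\in\mathcal X$, a hidden state $U\in[m]$, a treatment $T\in[d]$ and an outcome $Y\in[c]$. The set $\mathcal X$ is finite, and $|\mathcal X|,m,d,c\ge2$.

**Assumption 1 (Shared causal graph).** Within an environment, individuals are i.i.d. with distribution
$$\eta(x,u)\,a(t\mid x,u)\,b(y\mid t,x,u).$$
An intervention on $T$ replaces $a$ and leaves $\eta$ and $b$ unchanged.

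**Assumption 2 (Independent causal mechanisms).** The triples $(\eta,a,b)$ are i.i.d. across environments, and $\eta,a,b$ are mutually independent.

This is the hierarchical model of Karlsson and Krijthe (2023), with the mechanisms of $X$ and $U$ collected in $\eta$. Those two mechanisms may be dependent, which is the one dependence that their test also tolerates.

**Models and effects.** A *model* $M$ is a triple of laws for $\eta,a,b$. A *reversed model* is defined in the same way with the roles of $T$ and $Y$ exchanged. Let $P_N(M)$ be the law of $(X_i,T_i,Y_i)_{i\le N}$ in one environment. Knowing $P_N(M)$ is the same as knowing the moments of order at most $N$ of the random table
$$p_x(t,y)=\sum_u\eta(x,u)\,a(t\mid x,u)\,b(y\mid t,x,u).$$

A bar denotes a mean over environments. Our target is the averaged interventional distribution
$$\psi(y\mid t)=\mathbb E\sum_{x,u}\eta(x,u)\,b(y\mid t,x,u)=\sum_{x,u}\bar\eta(x,u)\,\bar b(y\mid t,x,u).$$
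It always lies in the *no-assumption bound*
$$\mathcal B=\{\psi:\ \psi(\cdot\mid t)\text{ is a distribution and }\psi(y\mid t)\ge P(T=t,Y=y)\text{ for all }t,y\}.$$

**Definition 1 (Generic).** Let $\mathbf m$ be the vector of moments of order at most $N$ of the free coordinates of $\eta$, of $a$ and of $b$. A property holds for *generic* $M$ if there is a nonzero polynomial $Q$ such that it holds whenever $Q(\mathbf m)\neq0$.

The laws themselves are nonparametric. The exceptional moment vectors have Lebesgue measure zero, and the models with $Q\ne0$ form an open dense set in the weak topology.

## 3 Related work

The principle of independent causal mechanisms (Peters et al., 2017) underlies several methods for detecting hidden confounding across environments (Karlsson and Krijthe, 2023, 2025; Mameche et al., 2024; Nanavati et al., 2026). They do not identify a confounded effect. Guo et al. (2023, 2024) identify graphs and effects from exchangeable data without individual-level hidden confounders. Weinstein and Blei (2024) use hierarchical data to handle confounders shared by a whole group, whereas ours differs between individuals.

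The closest identification results keep something fixed across environments. Kivva et al. (2025) assume a linear model with an invariant effect and a single changing component. Schur et al. (2026) assume an invariant linear effect, and that differences between regression functions determine the bias. Iglesias-Alonso et al. (2025) extend proxy methods (Kuroki and Pearl, 2014; Miao et al., 2018) to several domains. Their proxy must be independent of the domain and the treatment given the confounders. We need none of these conditions, and use Assumption 2 and many environments in their place. Kolesár et al. (2015) made a related exchange of exclusion for independence in linear models with many instruments.

Results for discrete hidden variables usually rest on conditional independences among observed variables (Allman et al., 2009; Gordon et al., 2023; Saha et al., 2026). Our graph is complete, so it has none within an individual.

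Three earlier ideas enter our proof. Hui and Walter (1980) use populations with different prevalences of a hidden class. Vandermeulen and Scott (2019) identify mixtures from groups of bounded size. De Lathauwer et al. (2007) and Johnston et al. (2023) recover components as the points where a linear space meets a variety. The genericity theorems in this last line of work do not apply here, because our linear space is much larger than the span of the components and is constrained by the causal model.

## 4 Removing hidden confounding in multi-environment data

The environment size that we use is defined as follows:
$$R=\binom{m+4}{4}-5,\qquad k_0=m(3m+1),\qquad D_0=\binom{k_0+m-1}{m-1},$$
$$k=\max\{mR(R+3m),\,12d,\,12c,\,2D_0\},\qquad D=\binom{k+m-1}{m-1}\binom{m+3}{4},\qquad N=k+3+D. \tag{2}$$
It does not depend on $\mathcal X$ or on the laws. For $m=d=c=2$ it equals $1928$. We have not tried to optimize it.

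**Theorem 1.** *Let $m<dc$, and let $N$ be as in (2). Under Assumptions 1 and 2, the following hold for generic $M$ with $m$ hidden states.*

*(a) Every model $\tilde M$ with at most $m$ hidden states and $P_N(\tilde M)=P_N(M)$ has exactly $m$ states. After its states are relabeled within each stratum $x$, it has the same $\bar\eta,\bar a,\bar b$ as $M$. In particular, $\psi(\tilde M)=\psi(M)$.*

*(b) No reversed model with at most $m$ hidden states has the law $P_N(M)$.*

*Proof sketch.* Reweighting by peers' covariates produces a linear space of synthetic populations. Each hidden state of a competing model gives an element of that space in which the observed mechanisms are independent. Such candidates form a set of dimension about $\Delta$, the number of degree-$k$ moments of the treatment distribution.

A candidate must also pass the test against one, two, three and four peers from a second stratum. If it is not a true hidden state, these tests impose at least about $2\Delta$ conditions on the moments of the treatment mechanism. Generically, no false candidate survives. The same count, applied to the outcome mechanism, excludes reversed models.

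The inequality $m<dc$ ensures that, for fixed $a$ and $b$, the possible tables lie in a hyperplane. Products of the corresponding linear forms provide the rank conditions behind both counts. The complete proof is in Appendix B. ∎

The next result shows that the threshold cannot be improved.

**Theorem 2.** *Let $m\ge dc$, and let Assumptions 1 and 2 hold.*

*(a) For every model $M$ and every $\psi\in\mathcal B$, some model with $m$ hidden states has effect $\psi$ and the same $P_N$ as $M$ for all $N$. Some reversed model with $m$ states also has the same $P_N$ for all $N$.*

*(b) Fix any $N\geq1$ and any nonzero polynomial $Q$. For generic $M$ with $m$ states, consider the models $\tilde M$ with $m$ states such that $P_N(\tilde M)=P_N(M)$, $Q(\tilde{\mathbf m})\ne0$, and all three laws have strictly positive densities. Their effects are dense in $\mathcal B$.*

The proof is in Appendix C. For generic models there is thus no intermediate regime. With a binary treatment and a binary outcome, the identified set is a point for two or three hidden states, and is all of $\mathcal B$ for four.

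### 4.1 Influence of the assumptions

**Submodels.** Some important situations, such as the absence of any effect, are not generic in the full model. The proof covers them as well.

**Corollary 1.** *Let $m<dc$. Theorem 1(a) holds generically within each submodel below. Genericity refers to the moments of the submodel's own mechanisms, and competitors need not belong to the submodel.*

1. *$U\to X$, and the mechanisms of $U$ and $X$ are independent. Here $N=k+3+D^2$.*
2. *The kernel $b$ does not depend on $t$.*
3. *The kernel $b$ is nonrandom. Here its entries replace its moments.*
4. *$Y=(V_1,\dots,V_n)$, where each $V_i$ has at least two values and its own independent mechanism. The parents of $V_i$ are $X$, $U$ and a fixed subset of $\{T,V_1,\dots,V_{i-1}\}$.*

**General outcomes.** For a continuous outcome, the threshold permits any finite $m$, even when the treatment is binary.

**Corollary 2.** *Let $Y$ take values in a standard Borel space, and fix a measurable partition into $c\ge2$ cells with $m<dc$. Suppose that the model for the cell label is generic in the sense of Theorem 1. Then every model with at most $m$ states and the same $P_N$ has the same $\psi(B\mid t)$ for all $t$ and all Borel sets $B$.*

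Both corollaries are proved in Appendix D.

**Degenerate mechanisms.** Variation in the confounder alone can suffice for detection (Karlsson and Krijthe, 2023). It does not suffice for identification, so genericity cannot simply be dropped.

**Example 1.** Let $T$ and $Y$ take values in $\{0,1\}$. Within each stratum and environment, let
$$P(T=1)=z,\qquad P(T=1,Y=1)=z-\tfrac14,\qquad P(T=0,Y=1)=\tfrac{1-z}2 .$$
Here $z\in[\frac12,\frac34]$ has mean $\frac58$ and is independent of the stratum sizes. The table is affine in $z$. It therefore arises from two hidden states with fixed mechanisms, namely the tables at $z=\frac12$ and $z=\frac34$. This gives $\psi(1\mid1)=\frac7{12}$. Taking the tables at $z=\frac14$ and $z=1$ as the states produces the same data, and gives $\psi(1\mid 1)=\frac38$.

**What genericity excludes.** Our proof requires the distribution of $X$ in an environment to be informative about that of $U$ given $X$. This fails if $X\to U$ and these two mechanisms are independent. The proof also requires the treatment rules in two strata to be dependent across environments, as when a hospital has a general tendency to treat. We make no claim when these conditions fail.

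### 4.2 Estimating the effect

Suppose that $K$ environments with $N$ individuals each are observed, and let $\hat P$ be the empirical distribution of the $K$ data vectors. All norms are Euclidean. Let $\hat M$ minimize $\|P_N(\tilde M)-\hat P\|$ over models $\tilde M$ with $m$ states. With $\tilde M$ ranging over the same models, define
$$\mathcal C_\delta=\{\psi(\tilde M):\ \|P_N(\tilde M)-\hat P\|\le(\delta K)^{-1/2}\}.$$

**Theorem 3.** *Let $m<dc$, let $N$ be as in (2), and let Assumptions 1 and 2 hold. For every model $M$ with at most $m$ states, $\mathcal C_\delta$ contains $\psi(M)$ with probability at least $1-\delta$. For generic $M$ with $m$ states, there is a constant $\Gamma(M)<\infty$ such that*
$$\mathbb E\|\psi(\hat M)-\psi(M)\|^2\le 4\Gamma(M)^2/K,$$
*and $\mathcal C_\delta$ has diameter $O_P(K^{-1/2})$.*

The proof is in Appendix D. A failure of genericity can make the confidence set wide, but it does not affect coverage.

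## 5 Discussion

Under independent mechanisms, the independence that reveals a hidden confounder can also be used to remove it. For generic laws and environments of bounded size, this works exactly when the confounder has fewer states than the treatment–outcome pair. Recording a finer outcome, or several outcomes, raises the threshold.

The results describe what the data determine, and are not yet a practical method. The bound on $N$ is large, we do not bound $\Gamma(M)$, and the estimator solves a nonconvex problem.

**Societal impact.** Any application would rest on Assumption 2 and on the bound $m$. Both need support from subject knowledge. For example, hospitals may treat more often precisely where their treatment works better, which would violate Assumption 2.

## References

- Allman, E., Matias, C., Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.
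- Bochnak, J., Coste, M., Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- De Lathauwer, L., Castaing, J., Cardoso, J.-F. (2007). Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Transactions on Signal Processing* 55.
- Gordon, S., Mazaheri, B., Rabani, Y., Schulman, L. (2023). Causal inference despite limited global confounding via mixture models. arXiv:2112.11602.
- Guo, S., Tóth, V., Schölkopf, B., Huszár, F. (2023). Causal de Finetti: On the identification of invariant causal structure in exchangeable data. arXiv:2203.15756.
- Guo, S., Zhang, C., Mohan, K., Huszár, F., Schölkopf, B. (2024). Do Finetti: On causal effects for exchangeable data. arXiv:2405.18836.
- Hui, S., Walter, S. (1980). Estimating the error rates of diagnostic tests. *Biometrics* 36.
- Iglesias-Alonso, M., Schur, F., von Kügelgen, J., Peters, J. (2025). Transferring causal effects using proxies. arXiv:2510.25924.
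- Johnston, N., Lovitz, B., Vijayaraghavan, A. (2023). Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. *FOCS*.
- Karlsson, R., Krijthe, J. (2023). Detecting hidden confounding in observational data using multiple environments. *NeurIPS*. arXiv:2205.13935.
- Karlsson, R., Krijthe, J. (2025). Falsification of unconfoundedness by testing independence of causal mechanisms. arXiv:2502.06231.
- Kivva, Y., Akbari, S., Salehkaleybar, S., Kiyavash, N. (2025). Causal effect identification in heterogeneous environments from higher-order moments. arXiv:2506.11756.
- Kolesár, M., Chetty, R., Friedman, J., Glaeser, E., Imbens, G. (2015). Identification and inference with many invalid instruments. *Journal of Business & Economic Statistics* 33.
- Kuroki, M., Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.
- Lazard, D. (1983). Gröbner bases, Gaussian elimination and resolution of systems of algebraic equations. *EUROCAL*.
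- Mameche, S., Vreeken, J., Kaltenpoth, D. (2024). Identifying confounding from causal mechanism shifts. *AISTATS*.
- Manski, C. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.
- Miao, W., Geng, Z., Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.
- Nanavati, P., Vreeken, J., Kaltenpoth, D. (2026). Identifying structural biases from causal mechanism shifts. arXiv:2606.18834.
- Peters, J., Janzing, D., Schölkopf, B. (2017). *Elements of Causal Inference*. MIT Press.
- Saha, A., Bates, S., Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.
- Schur, F., Kühne, L., von Kügelgen, J., Peters, J. (2026). Outstrumental variable regression. arXiv:2611.00266.
- Vandermeulen, R., Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics* 47.
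- Weinstein, E., Blei, D. (2024). Hierarchical causal models. arXiv:2401.05330.

# Appendix

Section A lists open questions. Sections B and C prove Theorems 1 and 2. Section D proves the corollaries and Theorem 3.

## A Future work

We do not know the smallest sufficient $N$, or the threshold when there is no observed covariate. We also do not know whether the threshold rises when competing models must have independent mechanisms for $U$ and $X$. The models constructed for Theorem 2 use the freedom to make these two mechanisms dependent.

## B Proof of Theorem 1

### B.1 Tools and notation

We use the following facts about semialgebraic sets (Bochnak et al., 1998, Chapters 2 and 9).

- Sets defined from polynomial inequalities by quantifiers are semialgebraic.
- Semialgebraic maps do not increase dimension, and injective ones preserve it.
- The points over which a semialgebraic map has fibers of dimension $f$ form a semialgebraic set. The dimension of its preimage is its own dimension plus $f$.
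- A semialgebraic set has the same dimension as its Zariski closure. In particular, a Lebesgue-null one lies in the zero set of a nonzero polynomial.
- The frontier $\overline S\setminus S$ has smaller dimension than $S$.
- Finitely many semialgebraic functions are $C^1$ on each piece of some finite partition of their domain into semialgebraic $C^1$ manifolds.

We also use Macaulay's bound (see Lazard, 1983). If forms of degree $e$ in $m$ variables have no common zero in $\mathbb C^m\setminus\{0\}$, then their ideal contains every form of degree at least $m(e-1)+1$.

**Moments.** We view $\mathbf m$ as a triple $(\mathbb E_\eta,\mathbb E_a,\mathbb E_b)$ of linear functionals on polynomials of degree at most $N$, each sending $1$ to $1$. Let $\mathbb A$ be the affine space of all such triples. It includes those given by signed measures of mass one. We write $\mathbb E$ for the product of the three functionals.

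**Two strata.** Fix $x\ne x'$, and put $\pi=\eta(x,\cdot)$, $\pi'=\eta(x',\cdot)$, $p=p_x$ and $p'=p_{x'}$. Then $p=C\pi$, where $C=C_{a,b}$ is the $dc\times m$ matrix with entries $a(t\mid x,u)b(y\mid t,x,u)$. Likewise $p'=C'\pi'$. We often omit $x$ from the kernels.

Let $|\cdot|$ denote the sum of the entries, so that $|C\pi|=|\pi|$. Write $\mathbb R[p]_n$ for the forms of degree $n$ in $p$, and use a star for duals and adjoints.

**Two cases.** We treat competing models and competing reversed models together.

- In the *forward case*, $r=d$ and $s_t=\sum_y p(t,y)$. Put $\theta_u=a(1\mid x',u)$.
- In the *reverse case*, $r=c$ and $s_y=\sum_t p(t,y)$. Put $\theta_u=\sum_t a(t\mid x',u)b(1\mid t,x',u)$.

In both cases $s=(s_1,\dots,s_r)$ is the margin of the competitor's first variable, and $s_1(C'\pi')=\theta\cdot\pi'$. A probability table is the product of its margin $s$ and a conditional distribution $q$. A monomial thus factors as $p^\beta=s^{\hat\beta}q^\beta$, where $\hat\beta\in\mathbb N^r$ is the corresponding margin of the exponent array $\beta$. Set
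$$\Delta_n=\dim\mathbb R[s]_n=\binom{n+r-1}{r-1}.$$

**Averaging maps.** Treating $\pi$ and $\pi'$ as variables, define
$$(\Psi^{(n)}f)(\pi)=\mathbb E f(C\pi)\qquad\text{for } f\in\mathbb R[p]_n,\ n\le k,$$
$$(\Psi_\alpha f)(\pi)=\mathbb E[f(C\pi)\theta^\alpha]\qquad\text{for } f\in\mathbb R[p]_k,\ \alpha\in\mathbb N^m,\ |\alpha|\le4 .$$
Write $\Psi=\Psi^{(k)}=\Psi_0$. Let
$$\mathcal F=\mathbb R[p]_k\otimes\mathbb R[p']_4,\qquad \mathcal P=\mathbb R[\pi]_k\otimes\mathbb R[\pi']_4,$$
so that $\dim\mathcal P=D$. Define $\Omega:\mathcal F\to\mathcal P$ by $\Omega F=\mathbb E F(C\pi,C'\pi')$.

Finally, let $\mathcal I$ be the set of $\alpha$ with $1\le|\alpha|\le4$ and $\alpha\ne|\alpha|e_1$. It has $R$ elements.

### B.2 Rank conditions

Given a kernel $b$, call a linear form $\ell$ on tables *active* if, for each $u$, the number $\sum_y\ell(t,y)b(y\mid t,u)$ is not constant in $t$. For an active $\ell$ and any $\pi\in\mathbb C^m\setminus\{0\}$, the function $a\mapsto\ell(C_{a,b}\pi)$ is affine and nonconstant on the affine space of kernels.

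**Lemma 1.** *Let $m<dc$ and $\ell^\circ(p)=p(1,1)-p(2,2)$. There are positive kernels $a^\circ,b^\circ$ such that $C_{a^\circ,b^\circ}$ is injective, its range lies in $\ker\ell^\circ$, and both $\ell^\circ$ and $s_1$ are active. In the forward case, $b^\circ$ can be taken independent of $t$.*

*Proof.* We first show that the positive product tables $a(t)b(y)$ in $\ker\ell^\circ$ span $\ker\ell^\circ$. Suppose that a form $\ell$, with rows $\ell_t$, vanishes on all of them. For each positive $b$, the vector $(\ell_t\cdot b)_t$ is then a multiple of $(b(1),-b(2),0,\dots,0)$. Hence $\ell_t=0$ for $t>2$, and
$$(\ell_1\cdot b)\,b(2)+(\ell_2\cdot b)\,b(1)=0 .$$
Since $b(1)$ and $b(2)$ are coprime polynomials, $\ell$ is a multiple of $\ell^\circ$.

As $m\le dc-1$, we can choose $m$ linearly independent such tables as the columns of $C_{a^\circ,b^\circ}$. The form $\ell^\circ$ is active because its sums for $t=1$ and $t=2$ have opposite signs. In the forward case, $s_1$ is always active.

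In the reverse case, increase the $(2,1)$ entry of each table slightly and renormalize. This preserves the other properties. It also gives $b^\circ(1\mid2,u)>b^\circ(1\mid1,u)$, so $s_1$ is active. ∎

**Lemma 2.** *Let $\rho\ge1$ and $n\ge m\rho(\rho+3m)$ be integers. There are finitely supported signed measures $E_1,\dots,E_\rho$ on treatment kernels, with $E_1$ a probability measure, such that*
$$f\longmapsto\Big(\int f(C_{a,b^\circ}\pi)\,E_i(da)\Big)_{i\le\rho}$$
*maps $s_1\mathbb R[p]_{n-1}$ onto $(\mathbb R[\pi]_n)^\rho$.*

*Proof.* Write $C_a=C_{a,b^\circ}$. Let the columns of $Z$ complete those of $C_{a^\circ}$ to a basis of $\ker\ell^\circ$, and put $\ell_a(p)=\det[C_a\mid Z\mid p]$. Then $\ell_a\circ C_a=0$.

Let $\mathcal U$ be the set of complex kernels $a$ for which $\ell_a$ is active. It is Zariski open and contains $a^\circ$. For $a\in\mathcal U$ we have $\ell_a\neq0$, so $C_a$ is injective.

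Put $J=\rho+3m$. For $a_1,\dots,a_J\in\mathcal U$, set $\ell_0=s_1$, $\ell_j=\ell_{a_j}$ and
$$G_j(\pi)=\prod_{0\le i\le J,\ i\ne j}\ell_i(C_{a_j}\pi),\qquad j\in[J].$$
Each $G_j$ is a form of degree $J$.

*Step 1: for suitable $a_1,\dots,a_J$, fewer than $3m$ of the $G_j$ vanish at any $\pi\ne0$.* Suppose that $3m$ of them vanish at $\pi$. For each such $j$, choose $i(j)\ne j$ with $\ell_{i(j)}(C_{a_j}\pi)=0$. Join $j$ to $i(j)$ whenever both are among these $3m$ indices.

Every subgraph has at most as many edges as vertices, so it has a vertex of degree at most two. The graph is therefore 3-colorable. This gives a set $I$ of $m$ indices such that
$$i(j)\notin I\quad\text{and}\quad\ell_{i(j)}(C_{a_j}\pi)=0\qquad\text{for all } j\in I. \tag{3}$$

Fix $I$ and $i(\cdot)$. Given $\pi$ and $(a_l)_{l\notin I}$, each equation in (3) is a nonconstant affine equation in its own unknown $a_j$. The solutions of (3) in $\mathbb P^{m-1}\times\mathcal U^J$ thus have complex dimension at most $(m-1)+\dim\mathcal U^J-m$. Their projection to $\mathcal U^J$ is not Zariski dense.

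There are finitely many choices of $I$ and $i(\cdot)$, and real positive kernels are Zariski dense. We can therefore choose real $a_1,\dots,a_J$ that avoid all these projections.

*Step 2: surjectivity.* Take $E_i=J^{-1}\sum_j j^{i-1}\delta_{a_j}$, and put $v_j=(1,j,\dots,j^{\rho-1})$. For $g\in\mathbb R[p]_{n-J}$, the form $f=g\prod_{i\ne j}\ell_i$ is divisible by $s_1$. It vanishes on the range of $C_{a_l}$ for every $l\ne j$. Its image is therefore $J^{-1}v_j\,G_j\cdot(g\circ C_{a_j})$. Since $C_{a_j}$ is injective, the image of our map contains $v_jG_j\mathbb R[\pi]_{n-J}$.

Any $\rho$ of the $v_j$ form a basis of $\mathbb R^\rho$. So for each $S\subset[J]$ of size $\rho$, the image contains $(G_S\mathbb R[\pi]_{n-\rho J})^\rho$, where $G_S=\prod_{j\in S}G_j$. By Step 1, the $G_S$ have no common nonzero root. Since $n\ge m\rho J$, Macaulay's bound completes the proof. ∎

**Lemma 3.** *In each of the two cases, the following hold for generic $\mathbf m\in\mathbb A$.*

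- **(R1)** *The functionals $\varphi\mapsto\mathbb E[\varphi\,|\pi|^i]$, for $0\le i\le N-k-4$, span $\mathcal P^*$.*
- **(R2)** *The map $\Omega$ is onto.*
- **(R3)** *For $k_0\le n\le k$, the map $\Psi^{(n)}$ sends $s_1\mathbb R[p]_{n-1}$ onto $\mathbb R[\pi]_n$.*
- **(R4)** *The map $f\mapsto((\Psi_\alpha-\Psi_{|\alpha|e_1})f)_{\alpha\in\mathcal I}$ sends $\mathbb R[p]_k$ onto $(\mathbb R[\pi]_k)^R$.*
- **(R5)** *All $\bar a(t\mid u)$ are nonzero, and the $m$ numbers $\bar b(1\mid1,u)$ are distinct.*
- **(R6)** *The matrix $[\bar C\mid\xi]$ has rank $m+1$, where $\xi$ is the table $\bar Ce_1$ with all entries for $t\ne1$ set to zero.*

*Proof.* Each condition defines a Zariski open subset of $\mathbb A$. It is enough to give one point for each.

For (R1), give $\eta$ equal mass at $D$ points whose evaluations form a basis of $\mathcal P^*$ and whose values of $|\pi|$ are distinct. Since $N-k-4=D-1$, polynomials in $|\pi|$ take arbitrary values at these points.

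For (R2) and (R6), use the fixed kernels $a^\circ,b^\circ$ in both strata. Composition with an injective linear map is onto on forms, and $\ell^\circ(\xi)>0$.

For (R3), use $b^\circ$, and let $a$ have the law $E_1$ of Lemma 2 with $\rho=1$. Condition (R5) holds for suitable fixed kernels.

For (R4), apply Lemma 2 with $\rho=R$ and $n=k$, and index the measures as $(E_\alpha)_{\alpha\in\mathcal I}$. Use $b^\circ$ in stratum $x$. In the reverse case, also take $b(1\mid t,x',u)=\mathbf 1[t=1]$. Then $\theta_u=a(1\mid x',u)$ in both cases.

The monomials in $\theta$ are linearly independent. Hence there are signed measures $\omega_\alpha$ on the treatment kernels of stratum $x'$ with $\int\theta^{\alpha'}d\omega_\alpha=\mathbf 1[\alpha'=\alpha]$ for $|\alpha'|\le4$. Let $\mathbb E_a$ be a unit mass at a kernel with $\theta=0$, plus $\sum_{\alpha\in\mathcal I}E_\alpha\otimes\omega_\alpha$, with the kernels in the other strata fixed. This has mass one, and the map in (R4) is the map of Lemma 2. ∎

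### B.3 Equations satisfied by a competing model

Let $\mathcal V$ be the set of $\nu\in\mathbb R[\pi]_k^*$ with the following property: $\Lambda_\nu=\nu\circ\Psi$ is the expectation functional of some random probability table whose margin $s$ and conditional distribution $q$ are independent. By Carathéodory's theorem, the laws of $s$ and $q$ can be taken to have a bounded number of atoms. So $\mathcal V$ is semialgebraic, jointly with $\mathbf m$.

For $\nu\in\mathcal V$, put $w_u(\nu)=\nu(\pi_u|\pi|^{k-1})$. Then $\sum_uw_u(\nu)=1$, and the random table has mean $\bar Cw(\nu)$.

Let $L_\nu\subset\mathbb R[p]_k^*$ be the space of functionals
$$p^\beta\longmapsto\lambda(\hat\beta)\,\Lambda_\nu(p^\beta),$$
where $\lambda$ is an arbitrary function. Its dimension is at most $\Delta_k$. For $j=1,\dots,4$, put
$$\mathcal K_j=\sum_{\alpha\in\mathcal I,\ |\alpha|=j}\operatorname{range}(\Psi_\alpha-\Psi_{je_1})^* .$$
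Under (R4), the sum $\mathcal K_1+\dots+\mathcal K_4$ is direct.

**Lemma 4.** *Suppose that $M$ satisfies (R1) and (R2). Let $\tilde M$ have at most $m$ states and the same $P_N$. It is a model in the forward case and a reversed model in the reverse case. Write $\tilde C$ for its matrix in stratum $x$.*

*Then $\tilde M$ has $m$ states, and $\mathbb E\tilde C$ has the same range as $\bar C$. For each state $v$ of $\tilde M$, there is $\nu\in\mathcal V$ with $(\mathbb E\tilde C)e_v=\bar Cw(\nu)$ and*
$$\nu\circ\Psi_{je_1}\in L_\nu+\mathcal K_j,\qquad j=1,\dots,4. \tag{4}$$

*Proof.* Let $W\subset\mathcal F^*$ be spanned by the functionals $F\mapsto\mathbb E[F(p,p')\,|p|^i]$ for $i\le N-k-4$. These are moments of order at most $N$ of the observed table, so both models give the same $W$.

By Assumption 2, the $i$th functional is $F\mapsto\mathbb E[(\Omega F)\,|\pi|^i]$. So (R1) and (R2) give $W=\Omega^*\mathcal P^*$ and $\dim W=D$. The same computation for $\tilde M$ gives $W\subset\tilde\Omega^*\tilde{\mathcal P}^*$. Comparing dimensions shows that $\tilde M$ has $m$ states and that
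$$\tilde\Omega^*\mathcal P^*=\Omega^*\mathcal P^*. \tag{5}$$
Restricting (5) to $F=f(p)|p|^{k-1}|p'|^4$, with $f$ linear, shows that the two ranges agree.

Apply (5) to evaluation at $(\pi,\pi')=(e_v,e_1)$. This gives $\chi\in\mathcal P^*$ with
$$\chi(\Omega F)=\mathbb E\,F(\tilde Ce_v,\tilde C'e_1)\qquad\text{for all } F\in\mathcal F.$$
For $\varphi\in\mathbb R[\pi]_k$ and $|\alpha|=j\le4$, define
$$\nu_\alpha(\varphi)=\tbinom j\alpha\,\chi\big(\varphi\,\pi'^{\alpha}|\pi'|^{4-j}\big),$$
and put $\nu=\nu_0$. The multinomial theorem gives $\sum_{|\alpha|=j}\nu_\alpha=\nu$. Taking $F=f(p)\,s_1(p')^j|p'|^{4-j}$ yields
$$\sum_{|\alpha|=j}\nu_\alpha(\Psi_\alpha f)=\mathbb E[f(\tilde Ce_v)\,\tilde\theta^j],\qquad\text{where }\tilde\theta=s_1(\tilde C'e_1). \tag{6}$$

The margin $s$ of $\tilde Ce_v$ and the variable $\tilde\theta$ are functions of the competitor's first kernel. The conditional distribution $q$ is a function of its second kernel, so it is independent of both. The case $j=0$ of (6) thus shows that $\nu\in\mathcal V$, with the stated mean table.

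For $j\ge1$ and $f=p^\beta$, the right side of (6) is $\mathbb E[s^{\hat\beta}\tilde\theta^j]\,\mathbb E[q^\beta]$. This equals $\lambda(\hat\beta)\Lambda_\nu(p^\beta)$ for $\lambda(\hat\beta)=\mathbb E[s^{\hat\beta}\tilde\theta^j]/\mathbb E[s^{\hat\beta}]$. If the denominator vanishes, so does the numerator, and we set $\lambda(\hat\beta)=0$.

The right side of (6) therefore lies in $L_\nu$. The left side is $\nu\circ\Psi_{je_1}$ plus an element of $\mathcal K_j$. ∎

### B.4 There are few candidates

**Lemma 5.** *Under (R3), $\dim\mathcal V\le D_0+\Delta_k$.*

*Proof.* For $n\le k$, define $\nu^{(n)}(\varphi)=\nu(\varphi|\pi|^{k-n})$ on $\mathbb R[\pi]_n$. Then $\Lambda^{(n)}=\nu^{(n)}\circ\Psi^{(n)}$ gives the degree-$n$ moments of the random table. We show that the linear map
$$\nu\longmapsto\big(\nu^{(k_0)},\ \Lambda_\nu|_{\mathbb R[s]_k}\big)$$
is injective on $\mathcal V$. Its second component determines all moments of $s$ of order at most $k$.

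Suppose that $\nu^{(n)}$ is known, where $k_0\le n<k$. By independence, for $|\beta|=n$,
$$\Lambda^{(n+1)}(s_1p^\beta)=\Lambda^{(n)}(p^\beta)\,\frac{\mathbb E[s_1s^{\hat\beta}]}{\mathbb E[s^{\hat\beta}]}.$$
The left side is zero when the denominator vanishes. So $\Lambda^{(n+1)}$ is known on $s_1\mathbb R[p]_n$, and (R3) determines $\nu^{(n+1)}$. By induction, $\nu$ is determined. ∎

### B.5 False candidates face many constraints

Call $\nu\in\mathcal V$ *false* in the following circumstances.

- In the forward case, $w(\nu)$ has at least two nonzero entries.
- In the reverse case, the mean table $\bar Cw(\nu)$ gives some treatment $t_0$ a probability $\mu\in(0,1)$.

We will perturb the mechanism of the competitor's first variable. This is $a$ in the forward case and $b$ in the reverse case. Fix a finite set of such kernels in stratum $x$ whose evaluations span the dual of the polynomials of degree at most $k$. Let $\mathcal H$ be the space of signed measures on this set. For $H\in\mathcal H$, define $\Psi^H$ as we defined $\Psi$, with $H$ replacing the moment functional of the perturbed mechanism.

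**Lemma 6.** *Assume (R5). If $\nu$ is false, then the linear map $H\mapsto\nu\circ\Psi^H$ has rank at least $\Delta_{k-2}$ modulo $L_\nu$.*

*Proof.* Let $p_*$ be the cell $p(1,1)$ in the forward case and the cell $p(t_0,1)$ in the reverse case. For a random table representing $\Lambda_\nu$, write $p_*=s_1q_*$ and $\kappa=\mathbb E q_*$. For $h\in\mathbb R[s]_{k-1}$, put
$$f_h=h(s)\,(p_*-\kappa s_1).$$
Independence gives $\Lambda_\nu(f_h)=0$. If $h$ is a monomial, all monomials $p^\beta$ in $f_h$ have the same $\hat\beta$. Hence every element of $L_\nu$ vanishes on every $f_h$.

For a probability vector $\tau\in\mathbb R^r$, consider the following path of kernels.

- In the forward case, $a(\cdot\mid u)=\tau+\varepsilon\mathbf 1[u=u_0](e_1-e_2)$ for some state $u_0$.
- In the reverse case, $b(\cdot\mid t,u)=\tau+\varepsilon\mathbf 1[t\in I](e_1-e_2)$, where $I$ is $\{t_0\}$ or its complement.

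Along either path,
$$s(C\pi)=|\pi|\tau+\varepsilon g\,(e_1-e_2),\qquad (p_*-\kappa s_1)(C\pi)=\tau_1g_1+\varepsilon g_0,$$
where $g,g_0,g_1$ are linear in $\pi$ and do not depend on $\tau$ or $\varepsilon$. In the forward case,
$$g=\pi_{u_0},\qquad g_0=\pi_{u_0}\big(b(1\mid1,u_0)-\kappa\big),\qquad g_1=\sum_u\pi_u\big(b(1\mid1,u)-\kappa\big).$$
In the reverse case, with $A_t=\sum_u\pi_ua(t\mid u)$,
$$g=\sum_{t\in I}A_t,\qquad g_0=\mathbf 1[t_0\in I]A_{t_0}-\kappa g,\qquad g_1=A_{t_0}-\kappa|\pi| .$$

Let $H_\tau\in\mathcal H$ represent the derivative at $\varepsilon=0$ along the path. The product rule gives
$$\nu(\Psi^{H_\tau}f_h)=\gamma_0h(\tau)+\gamma_1\tau_1(\partial_1-\partial_2)h(\tau), \tag{7}$$
where $\gamma_0=\nu(|\pi|^{k-1}\mathbb Eg_0)$ and $\gamma_1=\nu(|\pi|^{k-2}\mathbb E[gg_1])$. These expectations are over the unperturbed kernel.

We can arrange that $\gamma_0\ne0$. In the forward case, $\gamma_0=w_{u_0}(\bar b(1\mid1,u_0)-\kappa)$. The first factor is nonzero for at least two states, and by (R5) the second vanishes for at most one. In the reverse case, the two choices of $I$ give $(1-\kappa)\mu$ and $-\kappa(1-\mu)$, which cannot both vanish.

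The right side of (7) defines an operator on $\mathbb R[\tau]_{k-1}$. It is diagonal in the monomials in the coordinates $\tau_1,\ \tau_1+\tau_2,\ \tau_3,\dots,\tau_r$. A monomial of degree $i$ in the first coordinate has eigenvalue $\gamma_0+i\gamma_1$, and this vanishes for at most one $i$.

The kernel thus has dimension at most $\Delta_{k-1}-\Delta_{k-2}$, the number of monomials of degree $k-1$ in $r-1$ variables. The operator has rank at least $\Delta_{k-2}$. Since forms are determined by their values on the simplex, the functionals $\nu\circ\Psi^{H_\tau}$ span at least $\Delta_{k-2}$ dimensions when restricted to the $f_h$. As $L_\nu$ vanishes there, the lemma follows. ∎

### B.6 Conclusion of the proof

**Lemma 7.** *In each case, for generic $\mathbf m$, no false $\nu$ satisfies (4).*

*Proof.* Let $\mathcal E\subset\mathbb A$ be the set of $\mathbf m$ for which some false $\nu$ satisfies (4). It is semialgebraic, so it suffices to show that it is Lebesgue-null.

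*Step 1: a family of translations.* Choose finitely supported signed measures $\omega_1,\dots,\omega_4$ on $[0,1]$ with $\int z^id\omega_j=\mathbf 1[i=j]$ for $0\le i\le4$. Identify $z$ with a kernel in stratum $x'$. In the forward case, it is one with $a(1\mid x',u)=z$ for all $u$. In the reverse case, it is one with $b(1\mid t,x',u)=z$ for all $t$ and $u$. Either way, $\theta_u=z$ for every $u$, whatever the other mechanism is.

For $\mathbf H=(H_1,\dots,H_4)\in\mathcal H^4$, add $\sum_jH_j\otimes\omega_j$ to the moment functional of the perturbed mechanism. The added measure uses fixed kernels in the remaining strata. It has mass zero, so this defines a translation $\mathbf m\mapsto\mathbf m+\mathbf H$ of $\mathbb A$.

The translation leaves all moments within stratum $x$ unchanged. For $|\alpha|=j\geq 1$, it adds $\Psi^{H_j}$ to $\Psi_\alpha$. It therefore preserves $\mathcal V$, its false elements, and the spaces $L_\nu$ and $\mathcal K_j$. At $\mathbf m+\mathbf H$, condition (4) reads
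$$\nu\circ\Psi_{je_1}+\nu\circ\Psi^{H_j}\in L_\nu+\mathcal K_j,\qquad j=1,\dots,4, \tag{8}$$
with all objects computed at $\mathbf m$.

*Step 2: one false candidate.* Fix $\mathbf m$ satisfying (R3)–(R5), and fix a false $\nu$. By Lemma 6, the range of $H\mapsto\nu\circ\Psi^H$ contains a subspace $S$ of dimension $\Delta_{k-2}$ with $S\cap L_\nu=0$.

The set of $H_j$ satisfying the $j$th condition in (8) is either empty or an affine subspace. In the latter case its codimension is at least
$$\dim S-\dim\big(S\cap(L_\nu+\mathcal K_j)\big)\ \ge\ \Delta_{k-2}-\dim\big((S\oplus L_\nu)\cap\mathcal K_j\big).$$
The inequality holds because projection along $L_\nu$ maps $(S\oplus L_\nu)\cap\mathcal K_j$ onto $S\cap(L_\nu+\mathcal K_j)$.

The sum of the $\mathcal K_j$ is direct. The four subtracted dimensions thus add up to at most $\dim(S\oplus L_\nu)\le\Delta_{k-2}+\Delta_k$. So the solutions $\mathbf H$ of (8) have codimension at least $3\Delta_{k-2}-\Delta_k$.

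*Step 3: all false candidates.* Since $k\ge12r$,
$$\frac{\Delta_{k-2}}{\Delta_k}=\frac{k(k-1)}{(k+r-1)(k+r-2)}\ge1-\frac{2r}k\ge\frac56 .$$
Hence
$$3\Delta_{k-2}-2\Delta_k\ \ge\ \Delta_k/2\ \ge\ (k+1)/2\ >\ D_0 .$$
By Lemma 5, the codimension in Step 2 exceeds $\dim\mathcal V$. The semialgebraic set of pairs $(\nu,\mathbf H)$ satisfying (8), with $\nu$ false, therefore has dimension less than $\dim\mathcal H^4$.

We have shown that $\{\mathbf H:\mathbf m+\mathbf H\in\mathcal E\}$ is null for every $\mathbf m$ satisfying (R3)–(R5). By Lemma 3, this is almost every $\mathbf m$. By Fubini's theorem, some translate of $\mathcal E$ is null, and hence so is $\mathcal E$. ∎

*Proof of Theorem 1.* For each $x$, choose some $x'\ne x$. Impose the conclusions of Lemmas 3 and 7 for all these pairs and both cases. These are finitely many generic conditions.

(a) Fix $x$. By Lemma 4, the competitor has $m$ states, and each of them gives a solution $\nu$ of (4). By Lemma 7, $\nu$ is not false. Its weights sum to one, so $w(\nu)=e_u$ for some $u$. Each column of $\mathbb E\tilde C$ is thus a column of $\bar C$.

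Both matrices have rank $m$, by Lemma 4 and (R6). They therefore agree after a permutation of the columns. By independence, the entries of $\bar C$ are $\bar a(t\mid x,u)\bar b(y\mid t,x,u)$, and the same holds for the competitor. Summing over $y$ identifies $\bar a$. Dividing by $\bar a$, which (R5) allows, identifies $\bar b$. Finally, $\mathbb Ep_x=\bar C\,\bar\eta(x,\cdot)$ identifies $\bar\eta(x,\cdot)$.

(b) Suppose that a reversed model has the same $P_N$. By Lemmas 4 and 7, each column of $\mathbb E\tilde C$ is supported on a single treatment value. Its range is then closed under setting all entries with $t\ne1$ to zero. This range equals that of $\bar C$, so it contains $\xi$. This contradicts (R6). ∎

## C Proof of Theorem 2

(a) Fix a surjection $u\mapsto(t_u,y_u)$ from $[m]$ to $[d]\times[c]$. Given $\psi\in\mathcal B$, choose distributions $\zeta(\cdot\mid t)$ with
$$\psi(y\mid t)=P(T=t,Y=y)+P(T\ne t)\,\zeta(y\mid t).$$

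Draw the table $(p_x)_x$ from its law under $M$. Define $\tilde\eta$ by dividing each mass $p_x(t,y)$ among the states with $(t_u,y_u)=(t,y)$, using independent uniformly distributed proportions. Use the nonrandom kernels
$$\tilde a(\cdot\mid x,u)=\delta_{t_u},\qquad \tilde b(\cdot\mid t,x,u)=\begin{cases}\delta_{y_u},&t=t_u,\\ \zeta(\cdot\mid t),&t\ne t_u.\end{cases}$$
This model satisfies Assumption 2, produces the same random table, and has effect $\psi$.

If instead $\tilde b(\cdot\mid t,x,u)=\delta_{y_u}$ for all $t$, then $T$ and $Y$ are functions of $U$ alone. That model is also a reversed model.

(b) Let $\mathbb O$ be the affine space of moments of order at most $N$ of the observed table. Let $\Phi:\mathbb A\to\mathbb O$ be the polynomial map from mechanism moments to observed moments.

On a simplex or a product of simplices, the moment vectors of probability laws form a compact, convex, semialgebraic set. A law with a density has an interior moment vector, since it gives positive mean to every nonzero nonnegative polynomial. Conversely, the moment vectors of strictly positive densities form a convex dense subset, so they include the whole interior.

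With the kernels of (a), the table is a surjective affine function of $\eta$. At those kernels, $\Phi$ is therefore an affine surjection as a function of $\mathbb E_\eta$.

Let $\Sigma\subset\mathbb O$ consist of the boundary of the set of attainable observed moments, together with all $o$ for which
$$\dim\big(\Phi^{-1}(o)\cap\{Q=0\}\big)\ge\dim\mathbb A-\dim\mathbb O .$$
Since $\dim\{Q=0\}<\dim\mathbb A$, we have $\dim\Sigma<\dim\mathbb O$. Since $\Phi$ is onto, a generic $M$ has $o=\Phi(\mathbf m)\notin\Sigma$.

Fix such an $M$, and fix $\psi\in\mathcal B$. Choose a law of the table that has a density and has moments $o$. Apply the construction of (a) to this law. Then $\tilde\eta$ has a density, so its moment vector is interior.

Move $\mathbb E_a$ and $\mathbb E_b$ slightly into the interiors of their moment sets. By the implicit function theorem, a small change of $\mathbb E_\eta$ restores $\Phi=o$. At the new point, all three moment vectors are interior and $\Phi$ is a submersion.

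Near this point, $\Phi^{-1}(o)$ is a manifold of dimension $\dim\mathbb A-\dim\mathbb O$. Because $o\notin\Sigma$, it has points with $Q\ne0$ arbitrarily close by. These points are realized by strictly positive densities. By continuity, their effects can be made arbitrarily close to $\psi$. ∎

## D Remaining proofs

*Proof of Corollary 1.* In the forward case, the translations in Lemma 7 change only $\mathbb E_a$, so they preserve each submodel. Its proof applies in the submodel's own coordinates, provided that (R1)–(R6) can each be satisfied there.

For submodel 1, only (R1) needs a new example. Give each of the mechanisms of $U$ and $X$ equal mass at $D$ points in general position. The resulting $D^2$ values of $\eta$ have distinct $|\pi|$, and their evaluations span $\mathcal P^*$. Polynomials in $|\pi|$ of degree $N-k-4=D^2-1$ take arbitrary values at these points.

For submodels 2 and 3, the forward examples in Lemma 3 can all be taken with a fixed $b$ that does not depend on $t$.

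For submodel 4, let the outcome labels $1$ and $2$ stand for $(1,\dots,1)$ and $(2,\dots,2)$. In Lemma 1, restrict $b$ to product distributions. These span $\mathbb R^c$. Moreover, $b(1)$ and $b(2)$ are coprime monomials with the same multidegree as each $\ell_t\cdot b$. The proof of that lemma is therefore unchanged. It yields a fixed product kernel that does not depend on $t$, and such a kernel belongs to the submodel for every choice of parents. Product kernels can also satisfy (R5). ∎

*Proof of Corollary 2.* Replacing $Y$ by its cell label preserves Assumptions 1 and 2. By Theorem 1, after relabeling, the two coarsened models have the same $\bar\eta$, $\bar a$ and $\bar C$.

Fix $x$ and $u$. By (R1), there is a polynomial $g$ in $(|p|,|p'|)$, of degree at most $N-1$, with $\mathbb E[g\pi]=e_u$. Indeed, one can take $|p|^{k-1}|p'|^4$ times a polynomial in $|p|$.

The moment $\mathbb E[gp]=\bar C\,\mathbb E[g\pi]$ is observed, and $\bar C$ is injective. The competitor therefore also has $\mathbb E[g\tilde\pi]=e_u$. In both models, the observed moment $\mathbb E[g\,p_x(t,B)]$ thus equals $\bar a(t\mid x,u)\,\bar b(B\mid t,x,u)$. This identifies $\bar b(B\mid t,x,u)$, and hence $\psi(B\mid t)$. ∎

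*Proof of Theorem 3.* Put $P=P_N(M)$. The empirical distribution satisfies $\mathbb E\|\hat P-P\|^2\le1/K$. Markov's inequality gives the coverage claim.

The moment vectors of models with $m$ states form a compact semialgebraic set, so $\hat M$ exists. Let $\mathcal S$ be the image of this set under $P_N$. For each coordinate of $\psi$, let $\psi^+$ and $\psi^-$ be its maximum and minimum over the models with a given observed law. These are semialgebraic functions on $\mathcal S$.

Partition $\mathcal S$ into $C^1$ manifolds on which all these functions are $C^1$. Let $\Sigma$ be the union of the pieces of dimension less than $\dim\mathcal S$ and the frontiers of all pieces. Then $\dim\Sigma<\dim\mathcal S$. Some polynomial thus vanishes on $\Sigma$ but not on all of $\mathcal S$. Composing it with $P_N$ shows that $P\notin\Sigma$ for generic $M$.

Near such a $P$, the set $\mathcal S$ coincides with a single piece, so the functions $\psi^\pm$ are Lipschitz there. By Theorem 1, generically $\psi^+(P)=\psi^-(P)$ for every coordinate. Since $\psi$ is bounded, there is $\Gamma(M)<\infty$ such that
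$$\|\psi(\tilde M)-\psi(M)\|\le\Gamma(M)\,\|P_N(\tilde M)-P\|$$
for every model $\tilde M$ with $m$ states.

The minimizer satisfies $\|P_N(\hat M)-P\|\le2\|\hat P-P\|$, which gives the risk bound. Every element of $\mathcal C_\delta$ lies within $\Gamma(M)\big((\delta K)^{-1/2}+\|\hat P-P\|\big)$ of $\psi(M)$, which gives the bound on the diameter. ∎
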